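\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Single Crossing for Fast--Slow Communication in Heterogeneous One-Dimensional Conduits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fast signal drives the flow that carries a slow molecular signal, moving part of a shared budget to the fast signal can raise both rates. Varshney proved that this complementarity gives way to competition at most once, for a token-erasure channel on a uniform lossless line. We extend the theorem to one-dimensional conduits with position-dependent cross-section, diffusivity, degradation, and reversible trapping. If the background and actuated fluxes point downstream and the actuated flux does not decrease along the conduit, the probability of arrival by any deadline is strictly log-concave in a generalized P\'eclet number. If instead the conduit is sealed at the transmitter and its reaction rates do not depend on position, this probability is log-concave in the entire drift field. In both settings, actuation with diminishing returns gives at most one transition and an explicit Pareto boundary, whenever the slow capacity is an increasing concave function of the mean delivered payload. In the first setting, the coupling threshold equals two for every conduit, and losses can make complementarity persist at all deadlines. Single crossing can fail for a decreasing flux, for parallel conduits, and for the finite-frame LTI-Poisson channel, whose allocation curve can have as many peaks as the frame has slots.
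\end{abstract}

\section{Introduction}
A wounded plant sends a pressure signal through its xylem, and the accompanying water flow carries chemical elicitors \cite{bacheva}. Varshney \cite{varshney} modeled such systems by a fast and a slow channel that share a budget, with the fast expenditure setting the drift of the slow molecules. The main result there \cite[Thm.~3]{varshney} is a single-crossing law. As the fast share grows, the slow rate changes from rising to falling at most once, and the falling branch is the Pareto boundary of the capacity region.

That law rests on log-concavity of the arrival probability in the drift. The proof in \cite{varshney} uses the closed-form inverse-Gaussian distribution function \cite{srinivas}, and so requires an infinite uniform line without losses. Physical conduits taper, end, take in water through their walls, degrade their cargo \cite{farsad}, and hold it in immobile zones \cite{haggerty}. In general no closed form is then available.

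Much is known about one-dimensional passage times at a fixed drift. From a reflecting end they are sums of independent exponential variables \cite{karlin,kent}. From an interior point they belong to the class of infinitely divisible laws studied by Bondesson \cite{bondesson}; see \cite{jedidi}. The response of \emph{mean} passage times to rate changes is treated in \cite{bao}. The allocation problem needs the curvature, in the drift, of the distribution function at each fixed time. We know of no earlier result on this curvature for heterogeneous media.

We obtain it in two ways. First, for a downstream flux whose actuated part is nondecreasing along the conduit, we express the first two flux derivatives of the arrival probability through random shifts of the deadline. Log-concavity in the deadline then implies log-concavity in the flux (Theorem~\ref{thm:flux}). Second, for a conduit sealed at the transmitter with position-independent reaction rates, a singular-value inequality gives log-concavity in the whole drift field (Theorem~\ref{thm:field}). This step builds on the Pr\'ekopa argument that Yu \cite{yu} used for weighted sums (see also \cite{bock}), and on an idea close to Kingman's convexity theorem \cite{kingman}.

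The resulting allocation and deadline laws, Theorems~\ref{thm:main} and~\ref{thm:deadline}, contain Theorems~3 and~4 of \cite{varshney}. They also cover Poisson counting noise under a mean constraint. Section~\ref{sec:limits} gives three counterexamples that mark the limits of the law. One concerns the LTI-Poisson channel \cite{aminian}, for which the numerical examples of \cite{varshney} show a single transition.

\section{Fast-Assisted Slow Communication}
We use the architecture of \cite{varshney}. Episodes are independent, the two messages are routed separately, and the schedule of budget splits does not depend on the messages. Of a budget $\Gamma$, the fast channel receives $a$ and the slow channel receives $b=\Gamma-a$.

The fast capacity $F(a)$ is continuous, strictly increasing, and concave, with $F(0)=0$. A slow molecule meets its deadline with probability $q(a)$. We take the slow capacity to be
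\begin{equation}
 S(a)=\Psi\bigl((\Gamma-a)q(a)\bigr),
 \label{eq:S}
\end{equation}
where $\Psi$ is continuous, strictly increasing, and concave, with $\Psi(0)=0$.

The $M$-ary token-erasure channel of \cite{varshney} has $\Psi(z)=z\log_2M$. Another example releases a Poisson number of molecules with mean $X\ge0$, subject to $\E X\le b$, and counts arrivals with dark current $\lambda_0$. The count is Poisson with mean $\lambda_0+qX$. Taking $qX$ as the input gives \eqref{eq:S}, with $\Psi$ the mean-constrained Poisson capacity \cite{lapidoth}.

By \cite[Prop.~1]{varshney}, the capacity region $\mathcal C$ is the closed convex hull of the rectangles $[0,F(a)]\times[0,S(a)]$, $0\le a\le\Gamma$.

\section{Generic Capacity--Cost Geometry}
With $q'_+$ denoting the right derivative, the transport-assistance elasticity of \cite{varshney} is
\begin{equation}
 \Ecal(a)=(\Gamma-a)\,q'_+(a)/q(a).
\end{equation}
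We allow $\Ecal(0)=\infty$. The next statement isolates what the allocation argument of \cite{varshney} needs.

\begin{proposition}[Single-crossing criterion]\label{prop:generic}
Let $q$ be positive, continuous, and nondecreasing on $[0,\Gamma]$. Suppose that $\Ecal$ is right-continuous and nonincreasing, is strictly decreasing while positive, and tends to $0$ as $a\uparrow\Gamma$. Put $a_c=\inf\{a:\Ecal(a)\le1\}$.
\begin{enumerate}
\item $S$ is strictly increasing on $[0,a_c]$ and strictly decreasing on $[a_c,\Gamma]$. A complementary interval exists, that is, $a_c>0$, if and only if $\Ecal(0)>1$.
\item $S$ is concave on $[a_c,\Gamma]$, and strictly so if $q$ is strictly increasing.
\item $\mathcal C$ is the union of the rectangles, and its Pareto boundary is $\{(F(a),S(a)):a_c\le a\le\Gamma\}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The payload $z(a)=(\Gamma-a)q(a)$ satisfies $z'_+=q(\Ecal-1)$. We have $\Ecal>1$ before $a_c$ and $\Ecal<1$ after it. Together with right-continuity, this gives 1).

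After $a_c$, $-z'_+=q(1-\Ecal)$ is a product of positive nondecreasing functions. Hence $z$ is concave there, strictly so if $q$ is strictly increasing, and composing with $\Psi$ gives 2).

Since $F^{-1}$ is convex, $S\circ F^{-1}$ is concave and strictly decreasing on $[F(a_c),F(\Gamma)]$. It remains concave when extended to $[0,F(a_c)]$ by the constant $S(a_c)$. The region under this extension is the union of the rectangles, which is therefore closed and convex.
\end{IEEEproof}

\section{Deadline-Constrained Transport in a Conduit}
\subsection{First passage and dimensionless parameters}
Place the transmitter at $x=0$ and an absorbing receiver at $x=L$. Let the conduit have cross-section $\Sigma(x)$, diffusivity $D(x)$, and steady volumetric flux $J(x)$. The backward generator of the motion is $\Sigma^{-1}[\partial_x(\Sigma D\partial_x)+J\partial_x]$. Introduce the diffusive resistance and the resistance coordinate
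\begin{equation}
 R=\int_0^L\frac{\dd x}{\Sigma D},\qquad
 y=\frac1R\int_0^x\frac{\dd x'}{\Sigma D}.
\end{equation}
With time measured in a unit $T_0$, the generator becomes $m^{-1}(\partial_y^2+\beta\partial_y)$, where $\beta=RJ$ and $m=R^2\Sigma^2D/T_0$.

We work in this coordinate. A \emph{conduit} is an interval $(-d,1]$ with a bounded measurable drift $\beta$ and a measurable local exponent
\begin{equation}
 \varphi(y,s)=k(y)+m(y)s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,\gamma(y,\dd\lambda).
 \label{eq:phi}
\end{equation}
Here $k\ge0$ describes degradation, and the measure $\gamma(y,\cdot)$ describes capture into traps with release rate $\lambda$. We assume that $m\ge m_0>0$ and that $\varphi(\cdot,1)$ is locally bounded on $(-d,1]$. The upstream end is of one of two types.
\begin{itemize}
\item \emph{Closed:} $0\le d<\infty$, $\varphi(\cdot,1)$ is bounded, and molecules are reflected at $-d$.
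\item \emph{Open:} $0<d\le\infty$, and a molecule that reaches $-d$ is lost.
\end{itemize}

Let $\dd X_t=\beta(X_t)\dd t+\sqrt2\,\dd B_t$ with $X_0=0$ and this boundary behavior. Let $\sigma$ be its hitting time of $1$, with $\sigma=\infty$ if the path is lost. The arrival time $\tau\in(0,\infty]$ is infinite when $\sigma=\infty$, and otherwise
\begin{equation}
 \E[e^{-s\tau}\mid X]=\exp\Bigl(-\int_0^\sigma\varphi(X_t,s)\,\dd t\Bigr),\quad s>0.
 \label{eq:tau}
\end{equation}
In words, $\tau$ is the mobile time $\int_0^\sigma m(X_t)\dd t$ plus the time spent in traps, and is infinite if the molecule degrades. In particular $\tau\ge m_0\sigma$. The reliability at normalized deadline $\theta$ is $Q=\Prob\{\tau\le\theta\}$.

\subsection{Monotone flux}
We say that the flux is \emph{monotone} if
\begin{equation}
 \beta=w+p\,u,\qquad p\ge0,\qquad \int_0^1u\,\dd y=1,
 \label{eq:flux}
\end{equation}
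where $w,u\ge0$ are bounded and $u$ is nondecreasing. The function $w$ is a background flux and $u$ is the actuated profile, which may grow through lateral inflow. The parameter $p$ generalizes the P\'eclet number.

The line of \cite{varshney} has $d=\infty$, $\varphi=s$, $w=0$, and $u=1$. An absorbing sphere in three dimensions with an attracting inverse-square drift is also covered. There $\Sigma$ is the area of a concentric sphere, $J$ is constant, and the end is open with $d<\infty$.

Write $Q(\theta,p)$ for the reliability, with $Q(\theta,p)=0$ for $\theta\le0$, and let $\ell_\theta(p)=\partial_p\log Q(\theta,p)$. Call the conduit \emph{stagnant} at $p$ if its end is open and $u=1$, $\beta=0$ almost everywhere. This can happen only at $p=0$.

\begin{theorem}[Reliability under a monotone flux]\label{thm:flux}
In every conduit with a monotone flux, for all $\theta>0$ and $p\ge0$:
\begin{enumerate}
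\item There is a random variable $W\in(0,\infty]$, whose law depends on $p$ but not on $\theta$, such that
\begin{equation}
 \ell_\theta(p)=\frac12-\frac{\E\,Q(\theta-W,p)}{2\,Q(\theta,p)}.
 \label{eq:ell}
\end{equation}
\item $0<\ell_\theta(p)\le\frac12$, with equality exactly in the stagnant case.
\item $\partial_p\ell_\theta(p)<0$, so $Q$ is strictly log-concave in $p$.
\item Outside the stagnant case, $\ell_\theta(p)$ is continuous and strictly decreasing in $\theta$. It tends to $\frac12$ as $\theta\downarrow0$, and to $\ell_\infty(p)=\frac12\Prob\{W=\infty\}$ as $\theta\to\infty$. For $p>0$, $\ell_\infty(p)=\partial_p\log\Prob\{\tau<\infty\}$ whenever this derivative exists.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:flux}.
\end{IEEEproof}

\subsection{Arbitrary drift fields}
Call a conduit \emph{sealed} if its end is closed and $d=0$. Say that it has \emph{uniform kinetics} if $\varphi(y,s)=m(y)\phi(s)$ for some function $\phi$. This means that the physical degradation, capture, and release rates do not depend on position. The cross-section and diffusivity may still vary.

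\begin{theorem}[Reliability as a functional of the drift]\label{thm:field}
In a sealed conduit with uniform kinetics, for every $\theta>0$, the map $\beta\mapsto\log Q(\theta;\beta)$ is concave on $L^\infty[0,1]$ and nondecreasing for the pointwise order.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:field}.
\end{IEEEproof}

The drift here may have any shape and either sign, so the transmitter may choose where to act as well as how much to spend.

\subsection{The transition and the Pareto boundary}
Consider two actuation settings.

\emph{Setting A.} The conduit is arbitrary, the flux is monotone, and $q(a)=Q(\theta,p(a))$. The law $p(\cdot)$ is continuously differentiable, with $p(0)\ge0$, $p'>0$, and $(\Gamma-a)p'(a)$ nonincreasing. The last condition holds for every concave $p$ and for some convex ones.

\emph{Setting B.} The conduit is sealed and has uniform kinetics. Expenditure $a$ makes available a nonempty set $\Bcal(a)\subset L^\infty[0,1]$ of drift fields. These sets increase with $a$, and $\{(a,\beta):\beta\in\Bcal(a)\}$ is convex. We put $q(a)=\sup_{\beta\in\Bcal(a)}Q(\theta;\beta)$ and assume that $q$ is continuous at $0$.

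One choice in Setting~B is a dissipation budget, $\Bcal(a)=\{\beta:\int_0^1\beta^2\le a\}$. Another is $\Bcal(a)=\{\beta:\beta\le\beta_a\}$, where $\beta_a(y)$ is nondecreasing and concave in $a$ for each $y$. In that case $q(a)=Q(\theta;\beta_a)$ by Theorem~\ref{thm:field}.

\begin{theorem}[Exact transition in heterogeneous conduits]\label{thm:main}
Let the slow capacity have the form \eqref{eq:S}, and let $\theta>0$. In Settings~A and~B there is a unique $a_c\in[0,\Gamma)$, independent of $F$ and $\Psi$, with the following properties.
\begin{enumerate}
\item $S$ is strictly increasing on $[0,a_c]$ and strictly decreasing on $[a_c,\Gamma]$.
\item $a_c>0$ if and only if $\Ecal(0)>1$. In Setting~A this condition reads
\begin{equation}
 \Gamma p'(0)\,\ell_\theta(p(0))>1,
 \label{eq:exist}
\end{equation}
and $a_c$ is then the only root of $\Ecal(a)=1$.
\item $S$ is concave on $[a_c,\Gamma]$, strictly so in Setting~A.
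\item The splits $a\in[a_c,\Gamma]$ trace the whole Pareto boundary of $\mathcal C$, and time sharing does not enlarge the region.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We verify the hypotheses of Proposition~\ref{prop:generic}. In Setting~A, Theorem~\ref{thm:flux} shows that $q$ is strictly increasing and that
\[
 \Ecal(a)=(\Gamma-a)p'(a)\cdot\ell_\theta(p(a)).
\]
Both factors are continuous and positive on $[0,\Gamma)$. The first is nonincreasing and tends to $0$. The second is strictly decreasing.

In Setting~B, $\log q$ is a partial supremum of a concave function over a convex set, by Theorem~\ref{thm:field}. It is therefore concave. It is also nondecreasing and continuous at $0$, hence continuous on $[0,\Gamma]$. Its right derivative is nonnegative, nonincreasing, right-continuous, and finite for $a>0$. Multiplying by $\Gamma-a$ gives the required properties of $\Ecal$.
\end{IEEEproof}

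\subsection{A critical deadline}
On the lossless line with positive baseline drift, complementarity always ends at some finite deadline. A general conduit admits a third possibility.

\begin{theorem}[Dependence on the deadline]\label{thm:deadline}
In Setting~A, let $\kappa=\Gamma p'(0)$, and suppose that the conduit is not stagnant at $p_0=p(0)$.
\begin{enumerate}
\item If $\kappa\le2$, there is no complementarity at any deadline.
\item If $\kappa>2$ and $\kappa\ell_\infty(p_0)<1$, complementarity holds exactly for $\theta<\theta_c$, where $\theta_c$ is the unique root of $\kappa\ell_{\theta}(p_0)=1$. Moreover, $a_c(\theta)\to0$ as $\theta\uparrow\theta_c$.
\item If $\kappa\ell_\infty(p_0)\ge1$, complementarity holds at every deadline.
\end{enumerate}
While positive, $a_c(\theta)$ is strictly decreasing in $\theta$. As $\theta\downarrow0$, it tends to $a_*=\inf\{a:(\Gamma-a)p'(a)\le2\}$.
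\end{theorem}
\begin{IEEEproof}
The three cases follow from \eqref{eq:exist}, because $\ell_\theta(p_0)$ falls strictly and continuously from $\frac12$ to $\ell_\infty(p_0)$. The elasticity $\Ecal_\theta(a)$ is strictly decreasing in each of $a$ and $\theta$, so its level-one crossing moves left as $\theta$ grows. In case 2), $\Ecal_{\theta_c}(a)<1$ for each $a>0$, and continuity in $\theta$ gives $a_c(\theta)\to0$. Finally, $\Ecal_\theta(a)$ increases to $(\Gamma-a)p'(a)/2$ as $\theta\downarrow0$, which gives the limit $a_*$.
\end{IEEEproof}

In the stagnant case, \eqref{eq:exist} is $\kappa>2$ at every deadline. Thus in every conduit of Setting~A, complementarity occurs for some deadline if and only if $\kappa>2$. The geometry enters this threshold only through the definition of $p$.

\subsection{Analytical illustration}
Add a constant degradation rate $k>0$ to the uniform line. Then $\Prob\{\tau<\infty\}=\exp[(p-\sqrt{p^2+4k})/2]$, and so $2\ell_\infty(p)=1-p/\sqrt{p^2+4k}$ for $p>0$. For $p_0>0$ and $\kappa>2$, case 3) of Theorem~\ref{thm:deadline} occurs exactly when
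\begin{equation}
 k\ge p_0^2\,\frac{\kappa-1}{(\kappa-2)^2}.
\end{equation}
The example $\Gamma=1$, $p(a)=1+8a$ of \cite{varshney} has $\theta_c\approx3.563$ when $k=0$. It has no critical deadline once $k\ge7/36$.

\section{Finite-Frame LTI-Poisson Channel and Other Limits}\label{sec:limits}
Let $Q_0$ denote the reliability of the uniform lossless line. The finite-frame channel of \cite[Sec.~V]{varshney} has $n$ slots, inputs $x_j\in\{0,A\}$, and taps $h_i=Q_0(i\theta/n,p)-Q_0((i-1)\theta/n,p)$. Its outputs are independent Poisson counts with means $\lambda_0+\sum_{j\le i}h_{i-j+1}x_j$, for $1\le i\le n$. Let $C_{\rm P}(p,b;\theta)$ be its capacity per slot when the expected fraction of active slots is at most $b$.

\begin{proposition}[Failure of single crossing]\label{prop:fail}
In each of the following cases, there are a budget, a finite deadline, and an increasing affine law $p(a)$ for which the slow rate is not unimodal in $a$.
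\begin{enumerate}
\item The token channel over a certain open conduit with $\varphi=s$ and $\beta=pu$, where $u\ge0$ is nonincreasing.
\item The token channel in which each token enters one of two parallel conduits with equal probability, so that $Q=\frac12Q_0(\theta,p)+\frac12Q_0(\theta/2,p)$.
\item The LTI-Poisson channel with any $n\ge2$, $A>0$, and $\lambda_0>0$. Here $a\mapsto C_{\rm P}(p(a),\Gamma-a;\theta)$ can have at least $n$ local maxima.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:fail}.
\end{IEEEproof}

The first case shows that the condition on $u$ cannot simply be removed from Setting~A, nor the condition on the upstream end from Setting~B. The third shows that the single transition in the numerical examples of \cite{varshney} depends on the parameters chosen. When the flow is strong, each slot of delay that it removes makes one more input slot usable and can start a new complementary interval.

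\section{Biological Interpretation}
Within the steady-flow idealization, a xylem vessel fed by relaxing tissue \cite{bacheva} is a natural instance of \eqref{eq:flux}, since lateral inflow makes the flux grow downstream. Taper, wall adsorption, and breakdown of elicitors move the transition but cannot create a second one. Sufficiently fast breakdown can keep flow valuable at arbitrarily long response times, because a quicker passage also loses fewer molecules. A bundle of vessels with well-separated transit times can behave differently, with one transition for each group of vessels.

\section{Conclusion}
The single-crossing law holds in heterogeneous one-dimensional conduits under a monotone flux. In sealed conduits with uniform kinetics, it also holds when the drift field is optimized under a convex budget. The transition point is the same for all slow channels of the form \eqref{eq:S}. We leave open whether Theorem~\ref{thm:field} survives position-dependent kinetics, and whether single crossing holds for a single-slot counting channel with a peak constraint.

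\appendices
\section{Proof of the Monotone-Flux Theorem}\label{app:flux}
Let $V(y)=\int_0^y\beta$, and let $\|\cdot\|$ be the supremum norm. For $y<x$, let $\tau_{y,x}$ be the passage time from $y$ to $x$, defined as in \eqref{eq:tau}. Set $\tau_{x,x}=0$, and set $\tau_{-d,x}=\infty$ at an open end. For $s>0$, write $H(y,x)=\E e^{-s\tau_{y,x}}$.

\subsection{Reduction to compact intervals}
For a closed end, put $d_n=d$ and $\rho_n=0$. For an open end, take $0<d_n<d$ with $d_n\uparrow d$, and put $\rho_n=n$. Let $\psi_n$ solve
\[
 \psi''+\beta\psi'=\varphi\psi,\qquad \psi(-d_n)=1,\quad\psi'(-d_n)=\rho_n.
\]
For $s>0$, $e^V\psi_n'$ is nondecreasing and $\psi_n\ge1$. The ratio $r_n=\psi_n'/\psi_n\ge0$ satisfies
\begin{equation}
 r_n'=\varphi-\beta r_n-r_n^2,\qquad r_n(-d_n)=\rho_n.
 \label{eq:riccati}
\end{equation}
Put $H_n(y,x)=\psi_n(y)/\psi_n(x)=\exp(-\int_y^xr_n)$. For a closed end, It\^o's formula gives $H_n=H$.

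For an open end, apply It\^o's formula up to the exit from $(-d_n,x)$. It writes $H_n(y,x)$ as the contribution to $H(y,x)$ from paths that avoid $-d_n$, plus a term between $0$ and $1/\psi_n(x)$. Since $\psi_n'(z)\ge ne^{-\|\beta\|(z+d_n)}$, we have $\psi_n(x)\to\infty$. Hence
\begin{equation}
 H_n(y,x)\to H(y,x),\qquad H_n(-d_n,x)\to0.
 \label{eq:conv}
\end{equation}
Let $\epsilon>0$ solve $\epsilon^2+\|\beta\|\epsilon=m_0s$. By \eqref{eq:riccati}, $r_n'>0$ almost everywhere on the set where $r_n<\epsilon$. Thus for an open end and $n\ge\epsilon$, we have $r_n\ge\epsilon$ throughout, and
\begin{equation}
 H_n(y,x)\le e^{-\epsilon(x-y)}.
 \label{eq:dom}
\end{equation}

\subsection{Log-concavity in the deadline}
A \emph{complete Bernstein function} has the form $f(s)=c_0+c_1s+\int\frac{s}{s+\lambda}\gamma(\dd\lambda)$, with $c_0,c_1\ge0$ and $\gamma$ a measure on $(0,\infty)$. We use two known facts.
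\begin{itemize}
\item A nonnegative function on $(0,\infty)$ is complete Bernstein if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}s\cdot\operatorname{Im}f(s)\ge0$ \cite[Thm.~6.2]{ssv}.
\item Laws with log-concave distribution functions are closed under convolution. This is the theorem on increasing hazard rates in \cite{bmp}, applied to the negated variables.
\end{itemize}
The following lemma assembles classical ideas; compare \cite{bondesson,jedidi}.

\begin{lemma}\label{lem:time}
(a) If $f$ is complete Bernstein, then $e^{-f}$ is the Laplace transform of a law on $[0,\infty]$ with a log-concave distribution function.

(b) For $y<x$, with $y=-d$ allowed at a closed end, $G(t)=\Prob\{\tau_{y,x}\le t\}$ is continuous with $G(0)=0$. On $(0,\infty)$ it is positive, strictly increasing, and log-concave.
\end{lemma}
\begin{IEEEproof}
(a) For $0\le\delta\le1$, $1-\delta s/(s+\lambda)$ is the transform of a mixture of an atom at $0$ and an exponential law. Its distribution function is concave on $[0,\infty)$, hence log-concave. Approximate $\gamma$ by finitely supported measures and use $e^{-z}=\lim_j(1-z/j)^j$. This exhibits $e^{-f}$ as a pointwise limit of finite products of such transforms, multiplied by $e^{-c_0-c_1s}$. Log-concavity of the distribution function is preserved by convolution, scaling, translation, and vague limits.

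(b) The function $\psi_n$ is analytic in $s$ on the slit plane, and
\[
 \bigl(e^V\operatorname{Im}(\psi_n'\overline{\psi_n})\bigr)'=e^V|\psi_n|^2\operatorname{Im}\varphi .
\]
For nonreal $s$, $\operatorname{Im}\varphi$ is nonzero and has the sign of $\operatorname{Im}s$. It follows that $\psi_n$ does not vanish and that $\operatorname{Im}r_n$ has this sign on $(-d_n,1]$. So $\int_y^xr_n$ is complete Bernstein. By (a) and \eqref{eq:conv}, $G$ is log-concave.

With positive probability, the path reaches $x$ in an arbitrarily short time while staying in a fixed compact set. On such paths $\E[1-e^{-\tau_{y,x}}\mid X]$ is arbitrarily small. Hence $G(t)>0$ for all $t>0$, and log-concavity gives continuity on $(0,\infty)$. The bound $\tau_{y,x}\ge m_0\sigma_x$, where $\sigma_x>0$ is the hitting time of $x$, gives $G(0)=0$.

If $G$ were constant on an interval, log-concavity would keep it constant afterwards. This is impossible, because $\sigma_x$ takes arbitrarily large finite values and the molecule survives each such path with positive probability.
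\end{IEEEproof}

Every nondecreasing log-concave function $G\ge0$, with $G(-\infty)=0$, satisfies
\begin{equation}
 G(\theta)\,G(\theta-t-t')\le G(\theta-t)\,G(\theta-t')
 \label{eq:pf}
\end{equation}
for $t,t'\in[0,\infty]$.

\subsection{Two derivatives in the flux}
Take $u$ right-continuous. Both $u$ and $V$ are nondecreasing, so there is a positive measure $\nu$ on $[-d,1]$ with
\[
 \nu([-d,y])=u(y)e^{V(y)},\qquad y>-d.
\]
It may have an atom at $-d$, even when $d=\infty$.

Differentiate \eqref{eq:riccati} in $p$, denoting this derivative by a dot and omitting the index $n$:
\begin{align*}
 \dot r'+(\beta+2r)\dot r&=-ur,\\
 \ddot r'+(\beta+2r)\ddot r&=-2\dot r\,(u+\dot r).
\end{align*}
Both $\dot r$ and $\ddot r$ vanish at $-d_n$. The integrating factor from $y$ to $x$ is $e^{V(y)-V(x)}H_n(y,x)^2$, and $\partial_yH_n^2=2r_nH_n^2$. Solving the first equation and applying Fubini's theorem gives
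\begin{align}
 -2\dot r_n(x)&=e^{-V(x)}\int_{-d_n}^xu\,e^{V}\,\partial_yH_n(y,x)^2\,\dd y\nonumber\\
 &=u(x)-c_n(x),
 \label{eq:r1}
\end{align}
where
\[
 c_n(x)=e^{-V(x)}\int_{[-d,x]}H_n\bigl(y\vee(-d_n),x\bigr)^2\,\nu(\dd y).
\]
Note that $0\le c_n\le u$. The right side of the second equation now equals $(u^2-c_n^2)/2$, so
\begin{equation}
 2\ddot r_n(x)=\int_{-d_n}^x(u^2-c_n^2)(y)\,e^{V(y)-V(x)}H_n(y,x)^2\,\dd y.
 \label{eq:r2}
\end{equation}

By \eqref{eq:conv} and \eqref{eq:dom}, the right sides of \eqref{eq:r1} and \eqref{eq:r2} converge boundedly to the same expressions with $H$, $d$, and
\[
 c(x)=e^{-V(x)}\int_{[-d,x]}H(y,x)^2\,\nu(\dd y).
\]
The bounds are uniform for $p$ in bounded sets. They make $\log H_n$ and $c_n$ locally Lipschitz in $p$, uniformly in $n$, so the limiting expressions are continuous in $p$. Their integrals over $[0,1]$ therefore give the first two derivatives of $\Phi=-\log H(0,1)=\lim_n\int_0^1r_n$.

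These expressions have a probabilistic meaning. When $u(x)>0$, draw $Y$ from $\nu$ restricted to $[-d,x]$ and normalized. Let $W_x$ be the sum of two conditionally independent copies of $\tau_{Y,x}$. Then $c(x)=u(x)\E e^{-sW_x}$. Let $W=W_\xi$, where $\xi$ has density $u$ on $[0,1]$. Since $\nu$ has at most countably many atoms, $Y<\xi$ almost surely, and so $W>0$. Finally, let $Z_{y,x}$ be the sum of two independent copies of $\tau_{y,x}$. All these variables are taken independent, and primes denote further independent copies. We obtain
\begin{align}
 -2\dot\Phi&=1-\E e^{-sW},\label{eq:Phi1}\\
 2\ddot\Phi&=\int_0^1\!\!\int_{-d}^xu(y)^2e^{V(y)-V(x)}\nonumber\\
 &\qquad\times\E\bigl[e^{-sZ_{y,x}}(1-e^{-s(W_y+W_y')})\bigr]\dd y\,\dd x.
 \label{eq:Phi2}
\end{align}

\subsection{Return to the time domain}
The event $\tau\le\theta$ forces $\sigma\le\theta/m_0$. Girsanov's theorem therefore gives
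\[
 Q(\theta,p)=\E_{p=0}\bigl[e^{pM-p^2\langle M\rangle/2};\ \tau\le\theta\bigr],
\]
where $M$ is a stopped stochastic integral with $\langle M\rangle\le\|u\|^2\theta/(2m_0)$. So $Q$ is entire in $p$, and $|Q|\le\exp(C\theta(\operatorname{Im}p)^2)$ for a constant $C$. Cauchy's estimates on circles of radius $(1+\theta)^{-1/2}$ show that $\dot Q$ and $\ddot Q$ are $O(1+\theta)$, uniformly for real $p$. They are continuous in $\theta$, by Lemma~\ref{lem:time} and Vitali's theorem.

We may thus differentiate the identity $\int_0^\infty e^{-s\theta}Q\,\dd\theta=e^{-\Phi}/s$ twice in $p$. The transforms of $\dot Q$ and $\ddot Q$ are that of $Q$ multiplied by $-\dot\Phi$ and by $\dot\Phi^2-\ddot\Phi$, respectively. Inverting with \eqref{eq:Phi1} and \eqref{eq:Phi2}, and omitting the argument $p$, we find
\begin{align}
 2\dot Q(\theta)&=Q(\theta)-\E Q(\theta-W),\label{eq:Q1}\\
 4\ddot Q(\theta)&=Q(\theta)-2\E Q(\theta-W)\nonumber\\
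 &\quad+\E Q(\theta-W-W')-2\Delta(\theta),\label{eq:Q2}
\end{align}
where
\begin{multline*}
 \Delta(\theta)=\int_0^1\!\!\int_{-d}^xu(y)^2e^{V(y)-V(x)}\,\E\bigl[Q(\theta-Z_{y,x})\\
 -Q(\theta-Z_{y,x}-W_y-W_y')\bigr]\dd y\,\dd x.
\end{multline*}
The expectation in $\Delta$ is at most $\Prob\{Z_{y,x}\le\theta\}\le e^{s\theta}H(y,x)^2$. With \eqref{eq:dom}, this shows that $\Delta$ is finite and continuous. Hence \eqref{eq:Q1} and \eqref{eq:Q2} hold at every $\theta>0$.

\subsection{The four claims}
Equation \eqref{eq:Q1} is claim 1). Combining it with \eqref{eq:Q2} gives
\begin{multline*}
 4(Q\ddot Q-\dot Q^2)=\E\bigl[Q(\theta)Q(\theta-W-W')\\
 -Q(\theta-W)Q(\theta-W')\bigr]-2Q(\theta)\Delta(\theta).
\end{multline*}
The expectation is nonpositive by Lemma~\ref{lem:time} and \eqref{eq:pf}. The integrand of $\Delta$ is nonnegative. Choose $y_0\in(0,1)$ with $u(y_0)>0$. For $y_0<y<x<1$, the events $W_y>0$ and $Z_{y,x}<\theta$ have positive probability, and $Q$ is strictly increasing on $[0,\infty)$. So the integrand is positive on this set and $\Delta(\theta)>0$. This proves claim 3).

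Now fix $t\in(0,\infty]$ and consider the ratio $Q(\theta-t)/Q(\theta)$. It lies in $[0,1)$, is continuous in $\theta$, and is nondecreasing in $\theta$ by \eqref{eq:pf}. It vanishes exactly when $\theta\le t$, and it tends to $\mathbf 1\{t<\infty\}$ as $\theta\to\infty$. By \eqref{eq:ell}, this gives the bounds in claim 2), and the continuity and both limits in claim 4).

We have $W=\infty$ almost surely exactly when the end is open and $\nu((-d,1))=0$. The latter means that $ue^V$ is constant. As both factors are nondecreasing, this is the stagnant case, and then $\ell_\theta=\frac12$.

In every other case, Lemma~\ref{lem:time}(b) shows that $W$ gives positive probability to each interval $(\theta,\theta')\subset(0,\infty)$. For $t$ in this interval, the ratio is zero at $\theta$ and positive at $\theta'$. So $\ell_\theta$ is strictly decreasing in $\theta$, and is in particular below $\frac12$.

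Finally, the concave functions $\log Q(\theta,\cdot)$ converge to $\log\Prob\{\tau<\infty\}$ as $\theta\to\infty$. Their derivatives converge at each $p>0$ where the limit is differentiable. \hfill$\blacksquare$

\section{Proof of the Drift-Field Theorem}\label{app:field}
\subsection{Removing the kinetics}
Let $\tau_0=\int_0^\sigma m(X_t)\dd t$. Let $(T_z)_{z\ge0}$ be an independent, possibly killed, subordinator with Laplace exponent $\phi$. By \eqref{eq:tau},
\[
 Q(\theta;\beta)=\E\,\omega(\tau_0),\qquad \omega(z)=\Prob\{T_z\le\theta\}.
\]
The function $\omega$ is nonincreasing and does not depend on $\beta$. By Lemma~\ref{lem:time}(a), the distribution function of $T_z$ satisfies \eqref{eq:pf}. Averaging \eqref{eq:pf} over two independent copies of $T_h$ gives $\omega(z)\omega(z+2h)\le\omega(z+h)^2$. Being monotone, $\omega$ is therefore log-concave on $(0,\infty)$.

\subsection{The spectrum}
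Let $V(y)=\int_0^y\beta$, and define an injective Hilbert--Schmidt operator on $L^2[0,1]$ by
\[
 (K_Vf)(z)=e^{-V(z)/2}\int_0^z\sqrt{m(x)}\,e^{V(x)/2}f(x)\,\dd x.
\]
Then $K_V^*K_V$ is the symmetrized Green operator of $m^{-1}(\partial^2+\beta\partial)$, with reflection at $0$ and absorption at $1$. Let $\mu_1\ge\mu_2\ge\dots>0$ be its eigenvalues. The eigenvalue expansion of hitting times \cite{karlin,kent} states that
\begin{equation}
 \tau_0\overset{d}{=}\sum_{j\ge1}\mu_jE_j,
 \label{eq:kent}
\end{equation}
where the $E_j$ are independent unit exponential variables.

For a bounded function $h$, we have $K_{V\pm h}=e^{\mp h/2}K_Ve^{\pm h/2}$. Hence
\[
 K_{V-h}^*K_{V+h}=e^{-h/2}K_V^*K_V\,e^{h/2},
\]
and this operator also has the eigenvalues $\mu_j(V)$. For compact operators $K$ and $K'$, the Weyl and Horn inequalities \cite[Ch.~1]{simon} bound the product of the $n$ largest eigenvalue moduli of $KK'$ by $\prod_{j\le n}s_j(K)s_j(K')$, where $s_j$ denotes singular values. Thus
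\[
 \prod_{j\le n}\mu_j(V)\le\prod_{j\le n}\sqrt{\mu_j(V-h)\,\mu_j(V+h)}.
\]
So $\Lambda_n(\beta)=\sum_{j\le n}\log\mu_j$ is midpoint convex in $\beta$. Moreover,
\[
 \mu_1\le\sum_j\mu_j=\iint_{0<x<z<1}m(x)\,e^{-\int_x^z\beta}\,\dd x\,\dd z.
\]
This bounds $\Lambda_n$ above locally in $L^\infty$, so $\Lambda_n$ is convex. It also bounds $\Lambda_n$ above on each ray $\{\beta+tg:t\ge0\}$ with $g\ge0$. A convex function bounded above on a ray is nonincreasing along it. Hence $\Lambda_n$ is nonincreasing for the pointwise order.

\subsection{From eigenvalues to probabilities}
As in \cite{yu}, consider
\[
 f_n(x)=\E\,\omega\Bigl(\sum_{j\le n}e^{x_j+\log E_j}\Bigr),\qquad x\in\mathbb R^n.
\]
The sum is jointly convex in $x$ and $(\log E_j)$. The function $\log\omega$ is concave and nonincreasing, and each $\log E_j$ has a log-concave density. Marginals of log-concave functions are log-concave \cite{prekopa}, so $f_n$ is log-concave. It is also symmetric and nonincreasing in each coordinate.

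Write $x\prec_wx'$ if, for each $i$, the sum of the $i$ largest entries of $x$ is at most the corresponding sum for $x'$. In that case $x$ lies coordinatewise below a convex combination of permutations of $x'$ \cite{moa}. Therefore $f_n(x)\ge f_n(x')$.

Let $x(\beta)=(\log\mu_1,\dots,\log\mu_n)$, and let $\beta_t=(1-t)\beta_0+t\beta_1$ for $0\le t\le1$. Convexity of $\Lambda_1,\dots,\Lambda_n$ gives
\[
 x(\beta_t)\prec_w(1-t)x(\beta_0)+t\,x(\beta_1).
\]
Consequently,
\[
 f_n(x(\beta_t))\ge f_n(x(\beta_0))^{1-t}f_n(x(\beta_1))^t.
\]
Likewise, $\beta\ge\tilde\beta$ gives $x(\beta)\prec_wx(\tilde\beta)$, and so $f_n(x(\beta))\ge f_n(x(\tilde\beta))$.

By \eqref{eq:kent}, $\tau_0$ has a density. Since $\omega$ is bounded and monotone, $f_n(x(\beta))\to Q(\theta;\beta)$ as $n\to\infty$. Both inequalities pass to the limit. \hfill$\blacksquare$

\section{Proof of the Counterexamples}\label{app:fail}
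\emph{Case 1.} Take an open end with $d=2$, and let $u=\mathbf 1_{(-2,-1)}$. The scale-function formula for exit probabilities gives
\[
 Q(\infty,p)=\frac{g(p)}{g(p)+1},\qquad g(p)=1+\frac{e^p-1}{p}.
\]
Set $\Gamma=1$ and $p(a)=23a/2$. At $\theta=\infty$, the elasticity is $(23/2-p)\,g'/[g(g+1)]$. At $p=0$ we have $g=2$ and $g'=1/2$, so it equals $23/24<1$. At $p=1$ we have $g=e$ and $g'=1$, so it equals $10.5/(e^2+e)>1$.

The slow rate thus first falls and later rises. Hence there are $a_1<a_2<a_3$ with $S(a_2)<\min\{S(a_1),S(a_3)\}$. These strict inequalities persist for large finite $\theta$. They also persist when a small constant is added to $u$, after which rescaling $p$ restores the normalization in \eqref{eq:flux}.

For the other two cases, put $p=Nv$ with $v>0$, and let $N\to\infty$. On the uniform line, $N\tau$ has mean $1/v$ and variance $2/(Nv^3)$. Therefore
\begin{equation}
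 Q_0(t/N,Nv)\to\mathbf 1\{vt>1\}\qquad\text{if }vt\ne1.
 \label{eq:ballistic}
\end{equation}

\emph{Case 2.} Take $\Gamma=1$, $\theta=1/N$, and $v=3a$. At $a=0.4$, $0.6$, and $0.7$, the payload $(1-a)Q$ tends to $0.3$, $0.2$, and $0.3$, respectively. It is therefore not unimodal for large $N$.

\emph{Case 3.} Let $I(\delta)$ be the mutual information of the scalar Poisson channel with inputs $\{0,A\}$, dark current $\lambda_0$, and $\Prob\{X=A\}=\delta$. It is strictly concave, has $I(0)=0$, and is maximized at some $\delta^*\in(0,1)$. Take $\Gamma=\delta^*/n$, $\theta=n/N$, and $v=2a/\Gamma$.

Suppose that $1/v$ is not an integer. By \eqref{eq:ballistic}, $h_i\to\mathbf 1\{i=\lceil1/v\rceil\}$. The limiting channel consists of $j=(n+1-\lceil1/v\rceil)^+$ independent scalar channels. For a fixed finite input alphabet, mutual information is continuous in the channel under total variation, uniformly in the input law. Hence
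\[
 C_{\rm P}(p(a),\Gamma-a;\theta)\to\frac jn\,I\Bigl(\frac{n(\Gamma-a)}{j}\Bigr),
\]
where the limit is $0$ if $j=0$.

For $a<\Gamma$, this expression is strictly increasing in $j$, because $I(\delta)/\delta$ is strictly decreasing. For fixed $j\ge1$, it is strictly decreasing in $a$. The limit therefore jumps upward at each of $v=1/n,1/(n-1),\dots,1$, and decreases after each jump.

Choose points $a_i^-<a_i^+$ close to the $i$th jump, one on each side, and put $a_{n+1}^-=\Gamma$, where the capacity is zero. The limit at $a_i^+$ then exceeds its values at $a_i^-$ and $a_{i+1}^-$. These finitely many strict inequalities also hold for large $N$. Since $C_{\rm P}(p(a),\Gamma-a;\theta)$ is continuous in $a$, it has a local maximum in each of the $n$ disjoint intervals $(a_i^-,a_{i+1}^-)$. \hfill$\blacksquare$

\end{document}
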